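# Thresholds for controllability near a homoclinic bifurcation in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study control-affine systems in $\mathbb R^d$ whose drift generically unfolds a nondegenerate orbit homoclinic to a hyperbolic equilibrium. The splitting parameter $\beta$ and the size $\rho$ of the control range are small, the accessibility rank condition holds, and the linearization at the equilibrium is controllable. Suppose that no orbit flip or inclination flip occurs. If there is a single, real and simple eigenvalue closest to the imaginary axis, we determine all control sets with nonvoid interior relative to a fixed neighborhood of the homoclinic orbit, for all $(\beta,\rho)$ outside two horns of width $o(\rho)$. There are one or two such sets, and the slopes of the horns are explicit Melnikov integrals. If the closest eigenvalues form a simple complex pair, a control set containing horseshoes exists for both signs of $\beta$. When, in addition, the unstable manifold is one-dimensional, we study the least control size that permits a round trip from the equilibrium. We compute it to first order for $\beta<0$. For $\beta>0$ its ratio to $\beta$ oscillates, and we compute the upper and lower limits.

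**Key words:** control set, homoclinic bifurcation, Melnikov integral, saddle-focus

**MSC 2020:** 93B05, 93C15, 34C37, 37G15

## 1. Introduction

When only small controls are admitted, a nonlinear system can usually be steered back and forth only inside certain regions, its control sets; see Colonius and Kliemann [3]. These regions grow out of the recurrent dynamics of the uncontrolled equation. Near a bifurcation they depend on the ratio of two small quantities, the bifurcation parameter and the size of the controls. This paper determines critical ratios for homoclinic bifurcations.

The closest earlier work is due to Colonius, Hasan, and Rokni Lamouki [2]. In the plane, and in three of the four main cases in $\mathbb R^3$, they obtain one family of control sets around the homoclinic orbit and another around the bifurcating cycle [2, Theorem 4.1 and Section 4.2]. They also show that the families merge for small splitting, and that controlled periodic orbits occur on the side without a cycle. Their parameter ranges are not quantified, and further control sets are not excluded. Higher dimensions and the saddle-focus with positive saddle quantity are posed there as open problems.

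Häckl and Schneider [8] treat control sets near a Takens-Bogdanov point. Melnikov's method is related to control sets of forced oscillators in Colonius, Kreuzer, Marquardt, and Sichermann [4] and in Colonius and Wichtrey [6]. Sivathanu, Hagwood, and Simiu [18] exclude exits from a potential well by bounding the Melnikov function over all paths of a bounded noise; our integrals $N_\pm$ are of this type. Homburg and Young [10] classify codimension one bifurcations of minimal forward invariant sets on surfaces.

Our systems have the form
$$\dot x=f_0(\alpha,x)+F(\alpha,x)u(t),\qquad x\in\mathbb R^d,\quad u(t)\in\rho U. \tag{1.1}$$
Here $f_0$ and the columns $f_1,\dots,f_m$ of $F$ are smooth, and $U\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}U$. For $\alpha=0$ the drift has an orbit $\Gamma_0$ homoclinic to $x_0=0$. The standing hypotheses (H1)–(H3) of Section 2 yield a splitting parameter $\beta=M\alpha$ and two integrals $N_\pm>0$. Let $D_0$ be the control set containing the equilibrium. For small $(\beta,\rho)$, and apart from two horns of width $O(\rho^{1+\eta})$ around the lines $\beta=-N_+\rho$ and $\beta=N_-\rho$, we prove the following.

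* In the cone $-N_+\rho<\beta<N_-\rho$ the set $D_0$ extends around $\Gamma_0$. This needs no further assumption on the eigenvalues (Theorem 4.4).
* Let the leading eigenvalue be real and simple, without flip. Then $D_0$ is the only control set in the cone. To the left of the cone it is still the only one, but it has collapsed to a small set near the equilibrium. To the right there are exactly two control sets, the collapsed $D_0$ and a set around the cycle (Theorem 4.5). This covers all bifurcation types treated in [2].
* Let the leading eigenvalues be a simple complex pair, without flip. Then a control set containing horseshoes exists on both sides, and it equals $D_0$ in the cone (Theorem 4.7). If the unstable manifold is one-dimensional, the left threshold is still $-N_+\rho$. On the right, $N_-$ is replaced by a larger explicit constant, beyond which $D_0$ collapses and reappears repeatedly (Theorem 4.9).

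Control sets are understood to have nonvoid interior, and they are taken relative to a fixed neighborhood of $\Gamma_0\cup x_0$. We do not use the inner pair and chain transitivity assumptions of [2, Theorem 4.1]. Instead we require a controllable linearization, as in [2, Theorem 4.9].

The proofs use a version of Lin's method [11, 9] that admits measurable controls and gives derivatives with respect to the return times. Additional control sets are excluded by two extremal arguments for periodic trajectories. One of them adapts the idea of Colonius and Spadini [5] of deforming a periodic control to zero.

Section 2 states the hypotheses and defines the Melnikov integrals. Section 3 provides the facts on control sets that we need. Section 4 derives the bifurcation equations and proves the theorems. Section 5 evaluates the thresholds for an example, and Section 6 lists what remains open.

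**Notation.** $\mathcal U^r$ is the weak* compact set of measurable functions $\mathbb R\to rU$. The norm $\|\cdot\|$ is the supremum norm, and $\mathbf B(x,r)$ is an open ball. A trajectory is *complete* if it is defined on $\mathbb R$. Unless stated otherwise, $C,c>0$ and the constants in $O(\cdot)$ depend only on $f_0$, $F$, $U$ and the choices made in Section 2.

## 2. Homoclinic orbits and Melnikov integrals

This section collects the assumptions and some classical facts. For background see Homburg and Sandstede [9].

### 2.1. The standing hypotheses

Put $g=f_0(0,\cdot)$, $A=Dg(0)$ and $B=F(0,0)$.

**(H1)** The point $x_0=0$ is a hyperbolic equilibrium of $g$ with a homoclinic solution $\gamma$, whose orbit is $\Gamma_0$. Every bounded solution of $\dot v=Dg(\gamma)v$ is a multiple of $\dot\gamma$.

The last condition is automatic if the stable or the unstable manifold is one-dimensional. By Palmer [13, Lemma 4.2], the equation $\dot\psi=-Dg(\gamma)^\top\psi$ has a bounded solution $\psi\ne0$, unique up to a factor. Moreover, for bounded $b$,
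$$\dot v=Dg(\gamma)v+b\ \text{ has a bounded solution if and only if }\int_{\mathbb R}\psi^\top b\,dt=0. \tag{2.1}$$

**(H2)** $M:=\int_{\mathbb R}\psi^\top\partial_\alpha f_0(0,\gamma)\,dt\neq0$.

**(H3)** The pair $(A,B)$ is controllable. For $\alpha=0$ the Lie algebra generated by $f_0,\dots,f_m$ has rank $d$ at each point of $\Gamma_0\cup x_0$.

We use the parameter $\beta=M\alpha$, which agrees to first order with a suitably scaled split function. Define
$$\mu=|\beta|+\rho,\qquad N_\pm=\int_{\mathbb R}\max_{v\in U}\big(\pm\psi(t)^\top F(0,\gamma(t))v\big)\,dt. \tag{2.2}$$
Both integrals are positive. Otherwise $\psi^\top F(0,\gamma)\equiv0$, since $0\in\operatorname{int}U$. For suitable $t_i\to\infty$, the functions $\psi(t_i+\cdot)/|\psi(t_i)|$ would then converge to a nonzero solution of $\dot p=-A^\top p$ with $p^\top B\equiv0$. This contradicts (H3).

Choose measurable functions $u^{+1},u^{-1}:\mathbb R\to U$ attaining the maxima in (2.2), and put
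$$u^a=\tfrac{1+a}2\,u^{+1}+\tfrac{1-a}2\,u^{-1},\qquad a\in[-1,1].$$
Fix a smooth function $\chi:\mathbb R\to\mathbb R^d$ supported in $[0,1]$ with $\int\psi^\top\chi\,dt=1$. Finally, let $\Sigma$ be a small closed disc centered at $\gamma(0)$ and orthogonal to $\dot\gamma(0)$. We take it transversal to $g$ and meeting $\Gamma_0\cup x_0$ only in $\gamma(0)$.

### 2.2. The leading eigenvalues

Fix $\lambda>0$ with
$$|\gamma(t)|+|\psi(t)|\le Ce^{-\lambda|t|}. \tag{2.3}$$
The derivatives of $\gamma$ and $\psi$ obey the same bound. Define
$$h^u(T)=\psi(T/2)^\top\gamma(-T/2),\qquad h^s(T)=\psi(-T/2)^\top\gamma(T/2),$$
with $h^u(\infty)=h^s(\infty)=0$.

The eigenvalues of $A$ closest to the imaginary axis are called *leading*. Suppose first that they are simple and all unstable, and let $\lambda$ be their real part. Asymptotic integration [1, Chapters 3 and 13] gives $\nu>0$ such that, for $t\to\infty$,
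$$\gamma(-t)=e^{-At}p+O(e^{-(\lambda+\nu)t}),\qquad \psi(t)=e^{-A^\top t}q+O(e^{-(\lambda+\nu)t}),$$
and $|\gamma(t)|+|\psi(-t)|=O(e^{-(\lambda+\nu)t})$. Here $p$ and $q$ lie in the real leading eigenspaces of $A$ and $A^\top$. In particular, (2.3) holds with this $\lambda$. We distinguish two cases.

**(R)** There is one leading eigenvalue, it is real and simple, and $p,q\ne0$.

**(C)** The leading eigenvalues are one simple pair with imaginary parts $\pm\omega$, $\omega>0$, and $p,q\neq0$.

The conditions $p\ne0$ and $q\ne0$ exclude orbit flips and inclination flips. They are automatic if all unstable eigenvalues are leading.

The main term of $h^u(T)$ is $q^\top e^{-AT}p$, which does not vanish identically. In case (R) we normalize $\psi$ by $q^\top p=1$. Then, for some $\eta\in(0,\frac12]$, $\kappa>0$ and $\phi\in\mathbb R$,
$$h^s(T)=O(e^{-(1+\eta)\lambda T}),\qquad h^u(T)=O(e^{-(1+\eta)\lambda T})+\begin{cases}e^{-\lambda T}&\text{in case (R)},\\ \kappa e^{-\lambda T}\sin(\omega T+\phi)&\text{in case (C)}.\end{cases} \tag{2.4}$$
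By the differential equations for $\gamma$ and $\psi$, these expansions may be differentiated once.

If the leading eigenvalues are stable, we impose (R) or (C) on the time-reversed system. Time reversal replaces $(\gamma(t),\psi(t))$ by $(\gamma(-t),-\psi(-t))$. It preserves $M$ and $N_\pm$, and it replaces $(h^u,h^s)$ by $(-h^s,-h^u)$.

All bifurcations considered in [2] belong to case (R). The saddle-focus in $\mathbb R^3$ with positive saddle quantity, left open there, belongs to case (C).

## 3. Control sets near the homoclinic orbit

Let $V$ and $V'$ be the open neighborhoods of $\Gamma_0\cup x_0$ of radius $\delta$ and $\delta/2$.

**Convention.** All assertions below hold for every sufficiently small $\delta>0$ and all $(\beta,\rho)$ with $\mu<\mu_0(\delta)$.

In particular, the rank condition holds on $\operatorname{cl}V$. Let $\mathcal O^+(x)$ be the set of points reachable from $x$ along trajectories in $V$ with controls in $\mathcal U^\rho$.

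**Definition 3.1.** A *control set* is a set $D\subset V$ with nonvoid interior which is maximal with the property that $D\subset\operatorname{cl}\mathcal O^+(x)$ for all $x\in D$. It *circulates* if $\operatorname{int}D$ meets $\Sigma$.

We use the following consequences of the rank condition [3, Section 3.2]. They apply on $V$ because a change of time makes the system complete there.

(a) Distinct control sets are disjoint. A nonvoid open set of mutually reachable points lies in a control set.

(b) $D\subset\operatorname{cl}\operatorname{int}D$, and $\operatorname{int}D\subset\mathcal O^+(x)$ for all $x\in D$.

(c) A trajectory in $V$ with both endpoints in $\operatorname{int}D$ lies in $\operatorname{int}D$.

By (a) and (b), time reversal preserves the interiors of the control sets. Each control set in $V$ lies in a control set of (1.1) in $\mathbb R^d$.

Since (1.1) is affine in $u$, locally uniform limits of trajectories are trajectories for the weak* limits of the controls. The Arzelà–Ascoli theorem therefore gives:

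(d) If $\delta_i,\mu_i\to0$, every sequence of complete trajectories in the corresponding neighborhoods has a subsequence converging locally uniformly to $0$ or to a translate of $\gamma$.

**Lemma 3.2.** *Every interior point $y$ of a control set $D$ lies on a periodic trajectory in $\operatorname{int}D$ with a periodic control in $\mathcal U^r$ for some $r<\rho$.*

*Proof.* By local accessibility there is a nonvoid open set $O\subset\operatorname{int}D\setminus\{y\}$ whose points can be steered to $y$ with controls in $\mathcal U^{\rho/2}$. Some $u\in\mathcal U^\rho$ steers $y$ into $O$, and so does $su$ for $s<1$ close to $1$. Concatenate the two controls, extend periodically, and use (c). ∎

**Lemma 3.3.** *Let $x$ be a complete trajectory in $V'$ with control $u\in\mathcal U^r$, $r<\rho$. Suppose that its forward and backward limit sets intersect, or that it lies in the interior of a control set. Then the tube $\bigcup_t\mathbf B(x(t),c(\rho-r))$ lies in a single control set.*

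*Proof.* Fix a small ball $W$ around $0$, and suppose first that $x([0,1])\subset W$. Apply the control $u(t)+B^\top e^{A^\top(1-t)}\zeta$, $\zeta\in\mathbb R^d$, to an initial point near $x(0)$. For small $W$, $\mu$ and $\zeta$, the derivative of the endpoint with respect to $\zeta$ is uniformly close to the controllability Gramian of $(A,B)$, which is invertible. By the contraction principle, for small $s$ every point of $\mathbf B(x(0),s)$ can be steered to every point of $\mathbf B(x(1),s)$ with $|\zeta|\le Cs$. This control is admissible if $s\le c(\rho-r)$, because $rU+(\rho-r)U=\rho U$.

By (d) there is a constant $\bar T$ such that every interval of length $\bar T$ contains a unit interval on which $x\in W$. Use the construction above on this unit interval and the control $u$ elsewhere. After decreasing $c$, Gronwall's inequality shows that, for every $t$,
$$\text{each point of }\mathbf B(x(t),c(\rho-r))\text{ can be steered to each point of }\mathbf B(x(t+\bar T),c(\rho-r)). \tag{3.1}$$
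These trajectories stay within $C\rho$ of $x$, hence in $V$.

If $x$ lies in the interior of a control set, the assertion follows from (3.1) and (c). If the limit sets intersect, (3.1) permits a transfer from arbitrarily late points of $x$ to arbitrarily early ones. Then all points of the tube are mutually reachable, and (a) applies. ∎

In particular, the continuation $x_\alpha$ of $x_0$ is an interior point of a control set $D_0=D_0^{\beta,\rho}$. This set increases with $\rho$. We put
$$\rho_*(\beta)=\inf\{\rho>0\mid D_0^{\beta,\rho}\text{ circulates}\}.$$

## 4. Controllability near homoclinic bifurcations in $\mathbb R^d$

Hypotheses (H1)–(H3) are in force throughout this section. We repeatedly use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $n$, its $n$th component has opposite signs on the two $n$th faces.

### 4.1. The bifurcation equations

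An *itinerary* is an increasing family of times $(t_n)$ indexed by an interval of integers, which may be empty, finite or infinite. Put $T_n=t_{n+1}-t_n$, with $T_n=\infty$ if one of the two times is missing. Let
$$z_n=e^{-\lambda T_n},\qquad\bar z=\sup_nz_n,\qquad I_n=[t_n-T_{n-1}/2,\ t_n+T_n/2].$$
Write $\gamma_n,\psi_n,\chi_n$ for the translates of $\gamma,\psi,\chi$ by $t_n$. For $u\in L^\infty$ put
$$\bar x=\sum_n\gamma_n,\qquad \ell_n(u)=\int_{I_n}\psi_n^\top F(0,\gamma_n)u\,dt,\qquad\varepsilon=|\beta|+\|u\|+\bar z.$$
By (2.2) and (2.3),
$$-\rho N_-\le\ell_n(u)\le\rho N_+\quad(u\in\mathcal U^\rho),\qquad \ell_n\big(ru^{\pm1}(\cdot-t_n)\big)=\pm rN_\pm+O(r\bar z^{1/2}). \tag{4.1}$$

We will need to vary the return times of an itinerary indexed by $\mathbb Z$. A translate of a measurable control does not depend differentiably on the shift, so we change time instead. For small $\tau\in\ell^\infty$ define $\theta$ by $\theta(t_0)=t_0$ and the following rule: $\dot\theta=1+\tau_n$ on the unit interval centered at $t_n+T_n/2$, and $\dot\theta=1$ elsewhere. For $w\in L^\infty$, the *$(\tau,w)$-variation* of the data consists of the itinerary $(\theta(t_n))$ and the control $(u+w)\circ\theta^{-1}$. Its return times are $T_n+\tau_n$.

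**Lemma 4.1.** *There is $\delta_0>0$ such that the following holds whenever $\varepsilon$ is small enough.*

*(i) There is a unique pair $(x,\xi)$ with $\xi\in\ell^\infty$ and $\|x-\bar x\|\le\delta_0$ such that*
$$\dot x=f_0(\alpha,x)+F(\alpha,x)u-\sum_n\xi_n\chi_n,\qquad x(t_n)-\gamma(0)\perp\dot\gamma(0). \tag{4.2}$$
*It satisfies $\|x-\bar x\|+\|\xi\|\le C\varepsilon$. Each $\xi_n$, and $x$ in the locally uniform topology, depends continuously on $\alpha$, on $(t_n)$ in the product topology, and on $u$ in the weak\* topology.*

*(ii) For every index $n$,*
$$\xi_n=\beta+\ell_n(u)+h^s(T_{n-1})-h^u(T_n)+O(\varepsilon^{3/2}). \tag{4.3}$$

*(iii) If the index set is $\mathbb Z$, the sequence $\xi(\tau,w)\in\ell^\infty$ belonging to the $(\tau,w)$-variation is a $C^1$ function near $(0,0)$, and*
$$D\xi_n(0,0)(\tau,w)=\ell_n(w)+\dot h^s(T_{n-1})\tau_{n-1}-\dot h^u(T_n)\tau_n+O(\varepsilon^{3/2}\|\tau\|+\varepsilon^{1/2}\|w\|). \tag{4.4}$$

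*Proof.* (i) Consider the operator
$$\mathcal L(v,\xi)=\Big(\dot v-Dg(\bar x)v+\sum_n\xi_n\chi_n,\ \big(\dot\gamma(0)^\top v(t_n)\big)_n\Big)$$
from $W^{1,\infty}\times\ell^\infty$ to $L^\infty\times\ell^\infty$. For the empty itinerary it is invertible since $A$ is hyperbolic. For the itinerary consisting of $t_n$ alone we call it $\mathcal L_n$. This operator is invertible by (H1) and (2.1).

In general, take a partition of unity $(\varphi_n)$ that passes linearly from $\varphi_n=1$ to $\varphi_{n+1}=1$ on the middle third of $[t_n,t_{n+1}]$. Then $\dot\varphi_n$ and $\varphi_n(Dg(\bar x)-Dg(\gamma_n))$ tend to zero uniformly as $\bar z\to0$. Given data $(b,(b_n))$, put $(v_n,\xi_n)=\mathcal L_n^{-1}(b,b_n)$. Then $\mathcal L(\sum\varphi_nv_n,\xi)$ equals the data up to a relative error $o(1)$, so a Neumann series yields a uniformly bounded right inverse. If $\mathcal L(v,\xi)=0$, then $\|\mathcal L_n(\varphi_nv,\xi_n)\|\le o(1)\|v\|$ for all $n$, whence $(v,\xi)=0$. Thus $\|\mathcal L^{-1}\|\le C$.

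On $I_n$ the function $S_n(t)=\sum_{j\neq n}e^{-\lambda|t-t_j|}$ satisfies
$$S_n\le C\bar z^{1/2},\qquad e^{-\lambda|t-t_n|}S_n\le C\bar z,\qquad\int_{I_n}S_n\,dt\le C\bar z^{1/2}. \tag{4.5}$$
Since $|g(y_1+y_2)-g(y_1)-g(y_2)|\le C|y_1||y_2|$, the defect $E=g(\bar x)-\sum_jg(\gamma_j)$ obeys
$$|E|\le C(|\gamma_n|S_n+S_n^2)\le C\bar z.$$
Put $G(x,u)=f_0(\alpha,x)-g(x)+F(\alpha,x)u$. With $x=\bar x+v$, problem (4.2) becomes
$$\mathcal L(v,\xi)=\Big(E+g(\bar x+v)-g(\bar x)-Dg(\bar x)v+G(\bar x+v,u),\ \big(-\dot\gamma(0)^\top\textstyle\sum_{j\ne n}\gamma_j(t_n)\big)_n\Big).$$
For $\|v\|\le\delta_0$ the right side is $O(\varepsilon+\|v\|^2)$ and has Lipschitz constant $O(\delta_0+\varepsilon)$. The contraction principle gives existence, uniqueness and the bound. Continuity follows from uniqueness and the Arzelà–Ascoli theorem.

(ii) On $I_n$ put $y=x-\gamma_n$, so that $|y|\le C(S_n+\varepsilon)$. Integrating the derivative of $\psi_n^\top y$ gives
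$$\xi_n=-\big[\psi_n^\top y\big]_{\partial I_n}+\int_{I_n}\psi_n^\top G(x,u)\,dt+\int_{I_n}\psi_n^\top\big(g(\gamma_n+y)-g(\gamma_n)-Dg(\gamma_n)y\big)\,dt. \tag{4.6}$$
At finite endpoints of $I_n$ we have $|\psi_n|\le C\varepsilon^{1/2}$. There $y$ equals $\gamma(T_{n-1}/2)+O(\varepsilon)$ on the left and $\gamma(-T_n/2)+O(\varepsilon)$ on the right. Infinite endpoints contribute nothing. Hence the boundary term is $h^s(T_{n-1})-h^u(T_n)+O(\varepsilon^{3/2})$.

Next,
$$G(x,u)=\alpha\,\partial_\alpha f_0(0,\gamma_n)+F(0,\gamma_n)u+O(\varepsilon(\varepsilon+|y|)).$$
The part of the integral defining $M$ that lies outside $I_n-t_n$ is $O(\varepsilon^{1/2})$. So the first integral in (4.6) is $\beta+\ell_n(u)+O(\varepsilon^{3/2})$. By (4.5), the second is bounded by
$$C\int_{I_n}e^{-\lambda|t-t_n|}(S_n^2+\varepsilon^2)\,dt\le C\varepsilon^{3/2}.$$

(iii) Compose all functions belonging to the variation with $\theta$. Thus $\gamma_j$ now stands for $\gamma(\theta(t)-\theta(t_j))$, and similarly for $\psi_j$, $\bar x$ and $E$. The intervals $I_n$ and the functions $\chi_n$ become independent of $\tau$. The differential equation reads
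$$\dot v=\dot\theta\,\big[E+g(\bar x+v)-g(\bar x)+G(\bar x+v,u+w)\big]-\sum_n\xi_n\chi_n. \tag{4.7}$$
On $I_n$, the quantity $\theta(t)-\theta(t_j)$ is affine in $\tau$, with linear part of norm at most $|n-j|+1$. By the exponential decay of $\gamma,\dot\gamma,\ddot\gamma$, equation (4.7) and the orthogonality conditions are therefore $C^1$ in $(v,\xi,\tau,w)$. At $(\tau,w)=0$ their derivative in $(v,\xi)$ is $\mathcal L+O(\varepsilon)$. Hence the solution is $C^1$.

Let a prime denote the derivative at zero in a direction with $\|\tau\|\le1$ and $\|w\|\le\varepsilon$. On $I_n$,
$$|\dot\theta'|\le1,\qquad|\gamma_n'|+|\psi_n'|\le Ce^{-\lambda|t-t_n|},\qquad|\gamma_j'|\le C(|n-j|+1)e^{-\lambda|t-t_j|}.$$
In particular, $\sum_{j\neq n}|\gamma_j'|\le CS_n$. It follows that $|E'|\le C\bar z$. The bracket in (4.7) is $O(\varepsilon)$, and so is its derivative at fixed $v$. The same is true of the inhomogeneity in the orthogonality conditions. Consequently $\|v'\|\le C\varepsilon$ and $|y'|\le C(S_n+\varepsilon)$.

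Now use (4.6), with $dt$ replaced by $\dot\theta\,dt$. By Taylor's formula, each remainder estimated in (ii) is a product of the quantities just considered, of $\alpha$ or $u+w$, and of a smooth bounded coefficient. Every factor has a derivative satisfying the bound that was used for the factor itself. Thus all remainders have derivatives $O(\varepsilon^{3/2})$.

Finally, $\theta$ is a translation on $I_n$ except within distance $1/2$ of the endpoints, where $|\psi_n|\le C\varepsilon^{1/2}$. Hence the truncated integral representing $\beta$ has derivative $O(\varepsilon^{3/2})$, and the control integral has derivative $\ell_n(w)+O(\varepsilon^{3/2})$. Formula (4.4) follows by linearity. ∎

**Lemma 4.2.** *The times at which a complete trajectory $x$ in $V$ meets $\Sigma$ form an itinerary. Its $\varepsilon$ tends to zero uniformly as $\delta,\mu\to0$, and $(x,0)$ is the pair in Lemma 4.1. Conversely, if $\xi=0$ in Lemma 4.1, then $x$ is a trajectory within $C\varepsilon^{1/2}$ of $\Gamma_0\cup x_0$ which meets $\Sigma$ exactly at the times $t_n$.*

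*Proof.* Apply (d) to arbitrary time shifts. If the limit is $0$, all crossing times leave every bounded interval. If the limit is $\gamma(\cdot-s)$, transversality shows that exactly one crossing time converges to $s$ and all others leave every bounded interval. Hence $\bar z\to0$ and $\|x-\bar x\|\to0$ uniformly. The converse follows from transversality and from $|x-\gamma_n|\le C\varepsilon^{1/2}$ on $I_n$. ∎

By Lemmas 3.2 and 4.2, a circulating control set contains a periodic trajectory following $\Gamma_0$. A control set that does not circulate lies in $\mathbf B(x_0,C\mu)$, because its interior points lie on trajectories with empty itinerary.

**Lemma 4.3.** *Fix $\beta$ and $r<\rho$. There is $T_{\max}$, depending on these values, with the following property. If a complete trajectory $x$ in $V$ with control in $\mathcal U^r$ does not meet $\Sigma$ during $[-T_{\max},T_{\max}]$, then $x(0)\in\operatorname{int}D_0$. In particular, every such trajectory with a finite itinerary lies in $\operatorname{int}D_0$.*

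*Proof.* Let $x^i$ be complete trajectories in $V$, with controls $u^i\in\mathcal U^r$ and without crossings in $[-i,i]$. Let $\hat x^i$ be the solution in Lemma 4.1 for the empty itinerary and the control $u^i\mathbf 1_{[-i,i]}$. The continuity in Lemma 4.1(i), applied to time shifts, gives $\hat x^i(t)\to x_\alpha$ as $t\to\pm\infty$. Hence $\mathbf B(\hat x^i(0),c(\rho-r))\subset D_0$ by Lemma 3.3.

Pass to a subsequence along which $u^i$ converges weak*. Then $x^i$ and $\hat x^i$ both converge to the solution for the empty itinerary and the limit control. So $x^i(0)\in\operatorname{int}D_0$ for large $i$, which proves the existence of $T_{\max}$. The last assertion follows from (c). ∎

Let $K$ be a sufficiently large constant. Let $\eta$ be as in (2.4) in cases (R) and (C), and $\eta=\frac12$ otherwise. Define
$$\begin{aligned}\Omega_-&=\{\beta+\rho N_+\le-K\mu^{1+\eta}\},\qquad\Omega_+=\{\beta-\rho N_-\ge K\mu^{1+\eta}\},\\ \Omega_0&=\{\beta+\rho N_+\ge K\mu^{1+\eta}\ \text{ and }\ \beta-\rho N_-\le-K\mu^{1+\eta}\}.\end{aligned}$$
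The remaining parameters form two horns of width $O(\rho^{1+\eta})$ around the lines $\beta=-N_+\rho$ and $\beta=N_-\rho$.

**Theorem 4.4.** *Assume (H1)–(H3). Then $D_0$ circulates for $(\beta,\rho)\in\Omega_0$. Furthermore, there is $c_0>0$ such that $\Gamma_0\cup x_0\subset\operatorname{int}D_0$ whenever $|\beta|\le c_0\rho$.*

*Proof.* Take the itinerary consisting of $t_0=0$ and the control $ru^a$. By (4.3),
$$\xi_0=\beta\pm rN_\pm+O\big((|\beta|+r)^{3/2}\big)\qquad\text{for }a=\pm1.$$
In $\Omega_0$ these values have opposite signs if $r<\rho$ is close to $\rho$. So $\xi_0=0$ for some $a$. The resulting trajectory meets $\Sigma$ and lies in $\operatorname{int}D_0$ by Lemma 4.3.

For the second assertion take $r=2|\beta|/\min(N_+,N_-)$, which is at most $\rho/2$ for small $c_0$. The same argument gives a trajectory $x$ in $\operatorname{int}D_0$ with $\|x-\gamma\|\le C|\beta|$; for $\beta=0$ it is $\gamma$ itself. By Lemma 3.3, $D_0$ contains the tube of radius $c\rho/2$ around $x$. This tube contains $\Gamma_0\cup x_0$ if $c_0$ is small. ∎

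### 4.2. The case of a real leading eigenvalue

In case (R), the uncontrolled equation has exactly one periodic orbit $L_\beta$ in $V$ for $\beta>0$ and none for $\beta\le0$. This is due to Shil'nikov [16] and is recovered in Step 2 below. If the leading eigenvalue is the only unstable eigenvalue, then $L_\beta$ is asymptotically stable [15].

**Theorem 4.5.** *Assume (H1)–(H3) and (R).*

*(i) For $(\beta,\rho)\in\Omega_-$ the only control set in $V$ is $D_0$, and it does not circulate. No complete trajectory in $V$ meets $\Sigma$.*

*(ii) For $(\beta,\rho)\in\Omega_0$ the only control set in $V$ is $D_0$, and it circulates. If $\beta>0$, then $L_\beta\subset\operatorname{int}D_0$.*

*(iii) For $(\beta,\rho)\in\Omega_+$ there are exactly two control sets in $V$. One is $D_0$, which does not circulate. The other, $D_1$, contains $L_\beta$ in its interior and shrinks to $L_\beta$ as $\rho\to0$. If the leading eigenvalue is the only unstable eigenvalue, then $D_1$ is an invariant control set of (1.1) in $\mathbb R^d$.*

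*Every circulating control set has Hausdorff distance $O(\mu^{1/2})$ from $\Gamma_0\cup x_0$.*

*Proof.* After reversing time if necessary, the leading eigenvalue is positive.

*Step 1: return times.* For a complete trajectory in $V$, (4.3) and (2.4) give $z_n=\beta+\ell_n(u)+O(\varepsilon^{1+\eta})$ at every index of its itinerary. Taking the supremum and using that $\varepsilon$ is small, we find $\varepsilon\le C\mu$. Thus
$$z_n=\beta+\ell_n(u)+O(\mu^{1+\eta}). \tag{4.8}$$
In particular, all complete trajectories in $V$ stay within $C\mu^{1/2}$ of $\Gamma_0\cup x_0$, hence in a compact subset of $V'$. Those with nonempty itinerary pass within $C\mu^{1/2}$ of every point of $\Gamma_0$. Together with Lemma 3.2 this gives the last assertion of the theorem.

In $\Omega_-$ the right side of (4.8) is negative by (4.1), so all itineraries are empty. Lemmas 3.2 and 4.3 now give (i).

In $\Omega_+$ we obtain
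$$z_n\ge\tfrac K2\mu^{1+\eta}. \tag{4.9}$$
Hence no itinerary has a last index. If $D_0$ circulated, a trip from $x_\alpha$ to $\Sigma$ and back, extended by the constant $x_\alpha$, would have one. So $D_0$ does not circulate in $\Omega_+$.

*Step 2: the cycle.* For $u=0$, (4.8) holds with $\mu=|\beta|$. This excludes nonempty itineraries if $\beta\le0$. If $\beta>0$, it forces
$$T_n\in J:=\{T\mid\beta/2\le e^{-\lambda T}\le2\beta\}.$$
On the convex set $J^{\mathbb Z}$, the map $(T_n)\mapsto\xi$ has derivative $\operatorname{diag}(\lambda z_n)+O(\beta^{1+\eta})$ by (4.4). By the mean value theorem it has at most one zero. For constant sequences, $\xi_n$ is independent of $n$ and changes sign on $J$. Thus $L_\beta$ exists, and it is the only uncontrolled orbit in $V$ whose itinerary is indexed by $\mathbb Z$. By Lemma 3.3 it lies in the interior of a control set $D_1$. In $\Omega_+$ we have $D_1\ne D_0$ by Step 1.

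*Step 3: periodic trajectories in a control set $D\neq D_0$.* By Lemma 3.2, $D$ contains a periodic trajectory with control in $\mathcal U^r$. We may take $r<\rho$ as close to $\rho$ as we wish. By Lemma 4.3 the trajectory meets $\Sigma$, say $k\ge1$ times per period.

Let $\mathcal P$ be the set of triples $(x,u,P)$ with the following properties: $x$ is a trajectory in $D$ with control $u\in\mathcal U^r$, both are $P$-periodic, $x(0)\in\Sigma$, and there are $k$ crossings in $[0,P)$. By Lemma 3.3 these trajectories lie in $\operatorname{int}D$. By Lemma 4.3 their periods are bounded.

The set $\mathcal P$ is sequentially compact, with locally uniform convergence for $x$ and weak* convergence for $u$. Indeed, a limit is a periodic trajectory in $V'$ by Step 1, and it has $k$ crossings by transversality. By Lemma 3.3 it lies in the interior of a control set. That set meets $D$ and therefore equals $D$.

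Let $(x,u,P)\in\mathcal P$. Suppose that $\tau$ is $k$-periodic, $w$ is $P$-periodic, both are small, $u+w\in\mathcal U^r$, and $\xi(\tau,w)=0$. By uniqueness, the trajectory of the $(\tau,w)$-variation has period $P+\tau_1+\dots+\tau_k$. Its orbit is close to that of $x$, so it again defines an element of $\mathcal P$. Moreover, (4.4) and (2.4) give
$$D\xi_n(0,0)(\tau,w)=\ell_n(w)+\lambda z_n\tau_n+O(\mu^{1+\eta}\|\tau\|+\mu^{1/2}\|w\|). \tag{4.10}$$

*Step 4: uniqueness in $\Omega_0$.* Suppose that a control set $D\neq D_0$ exists. Choose an element of $\mathcal P$ with maximal period. For $a\in[-1,1]^k$, extended periodically, let $w^a$ be the control equal to $ru^{a_n}(\cdot-t_n)$ on $I_n$. For small $s>0$ take
$$\tau_n=s/\lambda,\qquad w=s(w^a-u).$$
Then $u+w\in\mathcal U^r$ by convexity. By (4.10) and (4.8), uniformly in $a$,
$$\begin{aligned}\xi_n(\tau,w)&=s\big[\ell_n(w^a)-\ell_n(u)+z_n+O(\mu^{1+\eta})\big]+o(s)\\&=s\big[\beta+\ell_n(w^a)+O(\mu^{1+\eta})\big]+o(s).\end{aligned}$$
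For $a_n=\pm1$ the last bracket is $\beta\pm rN_\pm+O(\mu^{1+\eta})$. In $\Omega_0$ it has the sign $\pm$. The Poincaré–Miranda theorem gives $a$ with $\xi(\tau,w)=0$. By Step 3 this yields an element of $\mathcal P$ with period $P+ks/\lambda$, a contradiction. Together with Theorem 4.4 and Step 2, this proves (ii).

*Step 5: uniqueness in $\Omega_+$.* Let $D\ne D_0$ be a control set. Choose an element of $\mathcal P$ minimizing the weak* lower semicontinuous function $u\mapsto\min\{r'\ge0\mid u\in\mathcal U^{r'}\}$. By (4.9) and (4.10), the $k\times k$ matrix $\partial_\tau\xi(0,0)$ is diagonally dominant for large $K$. The implicit function theorem therefore solves $\xi(\tau(s),-su)=0$ for small $s>0$.

The new control is $(1-s)u\circ\theta^{-1}$, which contradicts minimality unless $u=0$. Hence $D$ contains $L_\beta$, that is, $D=D_1$.

Now fix $\beta$ and let $\rho\to0$. Interior points of $D_1$ lie on periodic trajectories whose return times are bounded by (4.9). By Step 2, every limit of such trajectories runs on $L_\beta$. So $D_1$ shrinks to $L_\beta$.

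*Step 6: invariance.* Let the leading eigenvalue be the only unstable one, and let $(\beta,\rho)\in\Omega_+$. Let $\mathcal B$ consist of the points whose uncontrolled forward orbit stays in $V$ and converges to $L_\beta$. This set is open because $L_\beta$ is asymptotically stable.

Suppose that a controlled trajectory $y$ with $y(0)\in L_\beta$ first leaves $\mathcal B$ at time $t^*$. For $t<t^*$, replacing the control by zero outside $[0,t]$ gives a complete trajectory in $V$. By Step 1 the same holds in the limit $t=t^*$. By (4.9), the limit trajectory keeps crossing $\Sigma$ with bounded return times. Its forward limit set consists of uncontrolled orbits with itineraries indexed by $\mathbb Z$, so it is $L_\beta$. Thus $y(t^*)\in\mathcal B$, a contradiction.

Consequently no trajectory from $L_\beta$ leaves $V$, and every point reached can be steered back into $\operatorname{int}D_1$. By (b) and (c), $\operatorname{int}D_1$ is forward invariant under all controls. So is its closure, which lies in $V$. Hence $D_1$ is an invariant control set in $\mathbb R^d$. ∎

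**Remark 4.6.** In case (R) it follows that
$$\rho_*(\beta)=\frac{|\beta|}{N_+}+O(|\beta|^{1+\eta})\quad(\beta<0),\qquad\rho_*(\beta)=\frac{\beta}{N_-}+O(\beta^{1+\eta})\quad(\beta>0).$$
Relative to $V$, this quantifies the unspecified ranges in [2] as follows.

* The interval of values $\beta$ in [2, Theorem 4.1(i)] can be taken of length proportional to $\rho$, and this order is optimal.
* The two families in [2, Corollary 4.7] merge at $\beta=N_-\rho+O(\rho^{1+\eta})$.
* On the side without a cycle, controlled periodic orbits around $\Gamma_0$ exist down to $\beta=-N_+\rho+O(\rho^{1+\eta})$ and no further. In particular, the parameter region in [2, Theorem 4.9] has to shrink with $\rho$.

### 4.3. The case of complex leading eigenvalues

Assume (C), and let $\vartheta_j=(j\pi-\phi)/\omega$. Let $J_j$ be the closed interval of a fixed small length centered at $\vartheta_j$. The length is chosen so that these intervals are disjoint and the derivative of $e^{-\lambda T}\sin(\omega T+\phi)$ has no zero on them. Let $\Lambda_j$ be the union of the uncontrolled orbits in $V$ with $T_n\in J_j\cup J_{j+1}$ for all $n\in\mathbb Z$. These sets are among the horseshoes found by Shil'nikov [17]. The next theorem locates them in control sets.

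**Theorem 4.7.** *Assume (H1)–(H3) and (C). There are $K_1>0$ and $j_0=j_0(\delta)$ with the following properties.*

*(i) Let $j\ge j_0$ and $e^{-\lambda\vartheta_j}\ge K_1|\beta|$. Then for each sequence $(j_n)\in\{j,j+1\}^{\mathbb Z}$ there is exactly one uncontrolled solution in $V$ with $t_0=0$ and $T_n\in J_{j_n}$ for all $n$.*

*(ii) For all small $\beta$ and $\rho>0$, the sets $\Lambda_j$ with $j$ as in (i) lie in the interior of one circulating control set $D_*$.*

*(iii) For $(\beta,\rho)\in\Omega_0$ one has $D_*=D_0$. In particular, $\bigcap_{\rho>0}D_0^{0,\rho}$ contains $\Lambda_j$ for all $j\ge j_0$, so it is strictly larger than $\Gamma_0\cup x_0$.*

*Proof.* We may assume that the leading eigenvalues are unstable.

(i) For $u=0$ and $(T_n)\in\prod_nJ_{j_n}$ we have
$$\xi_n=\beta-\kappa e^{-\lambda T_n}\sin(\omega T_n+\phi)+O(e^{-(1+\eta)\lambda\vartheta_j}). \tag{4.11}$$
For large $K_1$ and $j_0$, this has opposite signs at the two endpoints of $J_{j_n}$. The Poincaré–Miranda theorem gives a zero of $\xi$ for periodic sequences $(j_n)$, and passing to limits gives one for all sequences. By (4.4) the derivative of $\xi$ is uniformly diagonally dominant on $\prod_nJ_{j_n}$, and each diagonal entry has a fixed sign. Hence the zero is unique. For large $j_0$ the solutions lie in $V'$.

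(ii) By uniqueness and compactness, the solution in (i) depends continuously on $(j_n)$. Take a sequence in which every finite word occurs arbitrarily far to the left and to the right. Both limit sets of the corresponding solution equal $\Lambda_j$. By Lemma 3.3, $\Lambda_j$ lies in the interior of a control set. The sets $\Lambda_j$ and $\Lambda_{j+1}$ share the periodic orbit with $j_n\equiv j+1$, so all these control sets coincide.

(iii) Let $j$ be maximal with $e^{-\lambda\vartheta_j}\ge K_1\mu$. Consider itineraries $t_1<\dots<t_k=0$ with $T_1,\dots,T_{k-1}\in J_j$. Use the control $ru^a$ on $I_k$ and zero elsewhere, where $r<\rho$ is close to $\rho$. Then $\varepsilon\le C\mu$. For $n<k$, (4.11) holds, while
$$\xi_k=\beta\pm rN_\pm+O(\mu^{1+\eta})\qquad\text{for }a=\pm1.$$
In $\Omega_0$, the Poincaré–Miranda theorem in the variables $(T_1,\dots,T_{k-1},a)$ gives a trajectory. It lies in $\operatorname{int}D_0$ by Lemma 4.3.

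Shift a middle crossing to time zero and let $k\to\infty$. A subsequence converges to an uncontrolled solution in $\Lambda_j\subset\operatorname{int}D_*$. Hence $D_0$ meets $D_*$, and the two sets coincide. ∎

For the rest of this section, suppose in addition that $A$ has exactly one unstable eigenvalue $\lambda_u$, counted with multiplicity. Then the leading pair is stable and $\lambda_u>\lambda$. Thus $x_0$ is a saddle-focus with positive saddle quantity. Section 2.2 gives
$$h^s(T)=-\kappa e^{-\lambda T}\sin(\omega T+\phi)+O(e^{-(1+\eta)\lambda T}). \tag{4.12}$$
As $t\to\infty$ we also have
$$\gamma(-t)=e^{-\lambda_ut}\big(p_u+O(e^{-\lambda_ut})\big),\qquad\psi(t)=e^{-\lambda_ut}\big(q_u+O(e^{-\lambda t})\big), \tag{4.13}$$
where $p_u$ and $q_u$ are eigenvectors of $A$ and $A^\top$ for $\lambda_u$. We take $\psi$ normalized by $q_u^\top p_u=1$, and we decrease $\eta$ so that $\eta\le\lambda/(2\lambda_u)$.

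The term $h^u(T_n)\sim e^{-\lambda_uT_n}$ may now be smaller than the error in (4.3). We therefore need a finer estimate.

**Lemma 4.8.** *In this situation put $\varepsilon_k=|\beta|+\|u\|+\sup_{n<k}z_n$. For small $\varepsilon$ and every index $k$, the pair in Lemma 4.1 satisfies*
$$\xi_k=\beta+\ell_k(u)+h^s(T_{k-1})-e^{-\lambda_uT_k}+O\big((\varepsilon_k+e^{-\lambda_uT_k})^{1+\eta}\big). \tag{4.14}$$

*Proof.* Let $t_k=0$. We first show that deleting all times after $t_k$ changes neither $x$ on $(-\infty,0]$ nor $\xi_n$ for $n<k$.

The stable manifold has codimension one. Hence a solution of $\dot v=Dg(\gamma)v+b$, with $b$ bounded, is bounded on $[0,\infty)$ if and only if $\psi(0)^\top v(0)+\int_0^\infty\psi^\top b\,dt=0$. Therefore
$$(v,\zeta)\mapsto\big(\dot v-Dg(\gamma)v+\zeta\chi,\ v(0)\big)$$
is an isomorphism from $W^{1,\infty}(0,\infty)\times\mathbb R$ onto $L^\infty(0,\infty)\times\mathbb R^d$. By the contraction principle there is $\zeta$ such that the solution of $\dot x=f_0+Fu-\zeta\chi$ starting at $x(0)$ stays within $C\varepsilon$ of $\gamma$ for $t\ge0$. Join it to $x|_{(-\infty,0]}$. By uniqueness the result is the solution for the shortened itinerary, as claimed.

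We may thus delete all times after $t_{k+1}$ without changing $\xi_k$. If $z_k\le\varepsilon_k$, then (4.14) follows from (4.3) and (4.13). Otherwise $\varepsilon\le2z_k$. Put $y=x-\gamma$ and
$$t^*=\Big(1-\frac{\lambda}{2\lambda_u}\Big)T_k>\frac{T_k}2,\qquad\text{so that}\quad e^{-\lambda_u(T_k-t^*)}=z_k^{1/2}.$$
On $[0,T_k]$, Lemma 4.1(i) gives $y(t)=\gamma(t-T_k)+O(z_k)$. Together with (4.13) this yields
$$\max_{[0,t^*]}|y|+\int_0^{t^*}|y|\,dt\le Cz_k^{1/2},\qquad\psi(t^*)^\top y(t^*)=e^{-\lambda_uT_k}\big(1+O(z_k^{1/2})\big).$$

Deleting the times after $t_k$ shows that $|y(0)|\le C\varepsilon_k$. The transition matrix of $\dot v=Dg(\gamma)v$ from $s$ to $t$ is $O(e^{\lambda_u(t-s)})$ for $0\le s\le t$. Since $\int_0^{t^*}|y|\,dt$ is bounded, Gronwall's inequality gives $|y(t)|\le C(\varepsilon_k+|\xi_k|)e^{\lambda_ut}$ on $[0,t^*]$. Hence
$$\int_0^{t^*}|\psi||y|^2\,dt\le C(\varepsilon_k+|\xi_k|)z_k^{1/2}.$$

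Now apply identity (4.6) on $[-T_{k-1}/2,t^*]$. The part $t\le0$ is estimated as in Lemma 4.1(ii), using the itinerary ending at $t_k$, with error $O(\varepsilon_k^{3/2})$. On $[0,t^*]$, linearizing $G$ and changing the upper limits of integration costs $O(\varepsilon_kz_k^{1/2})$. We obtain (4.14) with the error
$$O\big((\varepsilon_k+|\xi_k|+e^{-\lambda_uT_k})z_k^{1/2}\big).$$
The term containing $|\xi_k|$ can be absorbed, and $z_k^{1/2}\le e^{-\eta\lambda_uT_k}$. ∎

**Theorem 4.9.** *Assume (H1)–(H3) and (C), and let the unstable manifold be one-dimensional. With the normalization above, put*
$$Q=e^{\pi\lambda_u/\omega},\qquad N_*=\frac{N_++QN_-}{Q-1}>N_-.$$

*(i) For $(\beta,\rho)\in\Omega_-$ the set $D_0$ does not circulate, and hence $D_0\neq D_*$. For $\beta<0$,*
$$\rho_*(\beta)=\frac{|\beta|}{N_+}+O(|\beta|^{1+\eta}).$$

*(ii) The function $\rho_*$ vanishes on a sequence of positive numbers tending to zero, and*
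$$\limsup_{\beta\downarrow0}\frac{\rho_*(\beta)}\beta=\frac1{N_*}.$$

*Proof.* (i) If $D_0$ circulates, a trip from $x_\alpha$ to $\Sigma$ and back gives a complete trajectory with a first crossing time $t_1$. Formula (4.14) with $k=1$ first yields $e^{-\lambda_uT_1}\le C\mu$ and then
$$e^{-\lambda_uT_1}=\beta+\ell_1(u)+O(\mu^{1+\eta}). \tag{4.15}$$
In $\Omega_-$ the right side is negative, which is impossible. The formula for $\rho_*$ follows from this and Theorem 4.4.

(ii) For $\beta>0$ and $0<s<1/N_-$ consider the interval
$$\mathcal T(\beta,s)=\{T\mid(1-sN_-)\beta\le e^{-\lambda_uT}\le(1+sN_+)\beta\}.$$
Its length is $\lambda_u^{-1}\log\frac{1+sN_+}{1-sN_-}$. This is independent of $\beta$, increases with $s$, and equals $\pi/\omega$ exactly for $s=1/N_*$. For $T$ at bounded distance from this interval, $e^{-\lambda T}$ is of order $\beta^{\lambda/\lambda_u}$, so $\beta=o(e^{-\lambda T})$. In the rest of the proof, constants may depend on the chosen slopes $s,s'$.

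*Lower bound.* Fix $s<1/N_*$ and put $\rho=s\beta$. Let $\beta\to0$ along the geometric sequence for which $\sin(\omega T+\phi)=1$ at the midpoint of $\mathcal T(\beta,s)$. Suppose that $D_0$ circulates, and take a trajectory as in (i). By (4.15) and (4.1), $T_1$ is finite and within $o(1)$ of $\mathcal T(\beta,s)$. So there is a second crossing, and $h^s(T_1)\le-cz_1$ by (4.12). Formula (4.14) with $k=2$ gives
$$e^{-\lambda_uT_2}\big(1-Ce^{-\eta\lambda_uT_2}\big)\le-cz_1+o(z_1)<0,$$
where $C$ does not depend on $s$. This is impossible, since $T_2$ is large or infinite. Thus $\rho_*(\beta)\ge s\beta$ along the sequence.

*Upper bound.* Fix $1/N_*<s'<s<1/N_-$. For every small $\beta$, the interval $\mathcal T(\beta,s')$ is longer than $\pi/\omega$. It therefore contains an interval $J$ of fixed small length centered at some $\vartheta_j$. Take the itinerary $t_1=0$, $t_2=T\in J$ and the control $s\beta u^a$. By (4.14),
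$$\xi_1=(1\pm sN_\pm)\beta-e^{-\lambda_uT}+o(\beta)\quad\text{for }a=\pm1,\qquad\xi_2=h^s(T)+o(e^{-\lambda T}).$$
So $\xi_1$ has the sign $\pm$ for $a=\pm1$, and $\xi_2$ has opposite signs at the endpoints of $J$. A common zero gives a trajectory with two crossings. By Lemma 4.3 it lies in $\operatorname{int}D_0$ for $\rho>s\beta$. Hence $\rho_*(\beta)\le s\beta$ for all small $\beta>0$. Letting $s\to1/N_*$ in the two bounds proves the formula.

*Zeros.* Take $u=0$ and the same itinerary with $T\in J_j$, where $j$ is large. Let $\beta$ range from $\frac12\min_{J_j}e^{-\lambda_uT}$ to $2\max_{J_j}e^{-\lambda_uT}$. On this rectangle, $\xi_1=\beta-e^{-\lambda_uT}+o(\beta)$ changes sign with $\beta$, and $\xi_2$ changes sign with $T$. At a common zero the uncontrolled equation has a homoclinic orbit with two crossings. Such double loops are classical, see Evans, Fenichel, and Feroe [7]. By Lemma 4.3, $D_0$ then circulates for every $\rho>0$. ∎

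**Remark 4.10.** The zeros of $\rho_*$ found in the proof are of order $Q^{-j}$. The values with $\rho_*(\beta)\ge s\beta$ are of order $Q^{-2j}$. Fix a small $\rho$ and let $\beta$ run through a fixed small interval $(0,\beta_1)$. Then $D_0$ switches between circulating and collapsed at least $c\log(1/\rho)$ times. In case (R), by contrast, all such changes are confined to the two horns.

## 5. An example

We evaluate the thresholds for the controlled version of Sandstede's system [14] studied in [2, Section 5]:
$$\dot x=-x+2y+x^2,\qquad\dot y=(2-\alpha)x-y-3x^2+\tfrac32xy+u(t),\qquad|u(t)|\le\rho.$$
For $\alpha=0$ the eigenvalues at the origin are $1$ and $-3$. Hypothesis (H3) holds because $f_1=(0,1)^\top$ and the first component of $[f_0,f_1]$ is $-2$.

For $\alpha=0$ and $u=0$, the function $H=x^2(1-x)-y^2$ satisfies $\dot H=(3x-2)H$. Its zero set contains the homoclinic orbit
$$(x,y)=(1-s^2,\ s(1-s^2)),\qquad\dot s=-\tfrac12(1-s^2)(2-s),\qquad|s|<1.$$
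Thus (H1) and (R) hold. The function $\exp(-\int(3x-2)\,dt)\,\nabla H$ solves the adjoint equation. Hence $\psi$ is a multiple of
$$(1-s)^2(1+s)^{-2/3}(2-s)^{-22/3}\,\nabla H.$$
The factor is positive, because this vector for $t\to\infty$ and $\gamma(t)$ for $t\to-\infty$ both point asymptotically in the direction $(1,1)$. Substituting $v=(1+s)/(2-s)$ gives, up to a common positive factor,
$$N_\pm=\int_0^2|2v-1|(2-v)^2(1+v)^4v^{-2/3}\,dv\approx25.203,$$
$$M=3\int_0^2(2v-1)(2-v)^3(1+v)^2v^{1/3}\,dv=\frac{2^{10/3}\,3^{10}}{95095}\approx6.259.$$
So (H2) holds, and the two transitions of Theorem 4.5 occur at
$$\alpha=\pm\frac{N_+}{M}\,\rho+O(\rho^{1+\eta}),\qquad\frac{N_+}M\approx4.03.$$

The computations in [2] use $\rho=0.01$, for which the first-order thresholds are $\alpha\approx\pm0.040$. They show one control set along the loop for $\alpha=-0.017241$, $0$ and $0.01$. For $\alpha=0.07$ they show a collapsed set together with an invariant one. Both findings agree with Theorem 4.5.

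For $\alpha=0.03$ two distinct control sets along the loop are reported. By Theorem 4.5(ii), this configuration cannot persist as $\rho\to0$ along the ray $\alpha=3\rho$. Since we have not estimated $\mu_0$, we make no assertion about the value $\rho=0.01$ itself.

## 6. Conclusions and open problems

Under (H1)–(H3) and (R), the integrals $M$ and $N_\pm$ determine to first order the bifurcation diagram of the control sets near the homoclinic orbit, in every dimension. For a saddle-focus with one unstable direction and positive saddle quantity, a circulating control set is present for all small parameters. The threshold for a round trip from the equilibrium then also involves the ratio $\lambda_u/\omega$.

Several questions remain. We have not counted the control sets inside the two horns. In case (C) we have not counted them at all, and we do not expect a uniform bound, since stable cycles can accumulate on a saddle-focus loop [12]. We also do not know whether $D_0=D_*$ whenever $D_0$ circulates. For flips and for resonant leading eigenvalues only Theorem 4.4 applies.
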